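# Undecidability of the Number of Theoretical Terms in Chain Programs for Regular Languages

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask how many auxiliary predicates, or *theoretical terms*, must be invented to define a given target predicate. We consider *chain programs*, in which subgoals pass a single list to one another in series. We prove that for every fixed $n\ge 1$, it is undecidable, and in fact $\Sigma^0_2$-complete, whether a regular language can be defined with at most $n$ theoretical terms. This holds even when the language is given by a deterministic finite automaton over two letters. For $n=0$ the question is decidable. In grammatical terms, the least number of nonterminals in a context-free grammar for a regular language is not computable, even in the limit. It follows that no inference machine identifies regular languages with the fewest theoretical terms, even from both positive and negative examples. Furthermore, the body-length needed to attain the minimum has no computable bound.

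## 1. Introduction

A Prolog program often uses predicates that never appear in the examples of its target predicate. Finding them is the *theoretical term generation problem*, now usually called predicate invention. Arimura and Shinohara [AS93] gave a partial answer to it. They proved that linearly covering programs with a bounded number of clauses and bounded body-length are inferable from positive examples of the target alone, and that the bound on body-length cannot be dropped. Krishna Rao [Kri00, Kri05] extended the positive result to larger classes.

These results fix the supply of predicates in advance. They do not tell us how many theoretical terms a target needs, or whether a machine can avoid inventing superfluous ones. We study these questions for chain programs, whose data dependency is the series composition of [AS93]. Chain programs are the usual Prolog form of context-free grammars, a standard setting for predicate invention [MLPT14]. For example, the program

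$$
\begin{aligned}
&p(X;X).\\
&p(X;Z)\leftarrow a(X;Y),\ p(Y;Z).\\
&p(X;Z)\leftarrow p(X;Y),\ b(Y;Z).
\end{aligned}
$$

defines $a^*b^*$ with no theoretical term, where $a$ and $b$ remove one letter from the front of a list. The language $a^*\cup b^*$ needs two theoretical terms.

Stahl [Sta95] studied the usefulness of predicate invention and its decidability for several hypothesis languages. Gruska [Gru67] introduced the least number of nonterminals as a complexity measure, and showed in [Gru71] that it cannot be computed from an arbitrary context-free grammar. For such inputs, however, even equivalence is undecidable.

For a language given by a finite automaton, the known results point the other way. Hashiguchi showed how to compute its star height [Has88] and the least number of nonterminals in a right-linear grammar for it [Has91]. Golubenko [Gol21] determined Gruska's measure for particular families of regular languages. We know of no earlier result that settles the problem for all regular languages.

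We show that one can decide whether a regular language needs a theoretical term, but not whether one theoretical term suffices. The same negative answer holds for every larger number, and it persists if the machine is only required to be right in the limit.

The usual proof by invalid computations [Har67] does not apply directly. A finite automaton cannot distinguish a clause body from a pumped version of it, so a competing program can disregard exact counts by using longer bodies. We therefore encode computations by orders of magnitude, which survive distortion by a constant factor. Encodings that tolerate perturbation have been used in other settings [HR00, BPT16].

Section 2 collects definitions and standard tools. In Section 3, we introduce *path systems* and encode computations in them. In Section 4, we turn a path system into a regular language that forces every program with few theoretical terms to simulate the system. We then derive the main theorem and its consequences for inference. Section 5 concludes.

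## 2. Preliminaries

First, we fix our programs. As in [AS93], a semicolon separates input arguments from output arguments. Let $\Gamma$ be a finite alphabet. Each letter $\sigma\in\Gamma$ is also used as a background predicate, defined by the unit clause $\sigma([\sigma|X];X)$.

**Definition.** A *chain clause* of *body-length* $k\ge0$ is a clause

$$p(X_0;X_k)\leftarrow q_1(X_0;X_1),\ \dots,\ q_k(X_{k-1};X_k),$$

where $X_0,\dots,X_k$ are distinct variables and $p$ is not a letter. A *chain program* is a finite set of chain clauses with a target predicate $S$, together with the background clauses. It *defines* the set of words $w$ for which $S(w;[\,])$ is in its least Herbrand model. Its *theoretical terms* are its predicates other than $S$ and the letters.

Chain programs are linearly covering in the sense of [AS93]. We write the clause above as the production $p\to q_1\cdots q_k$, and identify a chain program with a context-free grammar with start symbol $S$.

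**Definition.** For a context-free language $L$, $\tau(L)$ is the least number of theoretical terms in a chain program that defines $L$.

Thus $\tau(L)+1$ is Gruska's measure. The next lemma allows us to use large alphabets freely.

**Lemma 2.1.** Let $\Gamma=\{\sigma_1,\dots,\sigma_m\}$, and let $\varphi$ be the morphism with $\varphi(\sigma_i)=11\,0^i\,1\,0^{m+1-i}$. Then $\tau(\varphi(L))=\tau(L)$ for every infinite context-free $L\subseteq\Gamma^*$.

**Proof.** Applying $\varphi$ to the productions shows $\tau(\varphi(L))\le\tau(L)$.

Conversely, take a grammar for $\varphi(L)$. Remove useless nonterminals, and eliminate by substitution those that derive only finitely many words. Each remaining nonterminal $A$ derives a word containing $11$. In a word of $\varphi(L)$, the factor $11$ occurs only at the beginning of a code word. Hence $A$ always begins at the same position modulo $m+4$. All words derived from $A$ also have the same length modulo $m+4$.

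So each occurrence of a letter in a production always lands at the same position of a code word. Replace each $1$ that lands at position $i+3$, $1\le i\le m$, by $\sigma_i$, and erase all other letters. The resulting grammar generates $L$. ∎

Next, we recall identification in the limit [Gol67]. A *positive presentation* of $L$ lists the words of $L$. A *complete presentation* lists all words, labelled by their membership in $L$. An *inference machine* is an algorithm that reads a presentation and outputs a sequence of programs. It *identifies* $L$ if, on every presentation of the given kind, this sequence converges to a program defining $L$.

We use two known theorems. Let $\mathrm{FIN}$ be the set of indices of Turing machines that halt on only finitely many inputs.

**Theorem 2.2.** ([Rog67]) $\mathrm{FIN}$ is $\Sigma^0_2$-complete. In particular, its characteristic function is not the pointwise limit of a computable sequence of functions.

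A *distance automaton* is a nondeterministic finite automaton whose transitions cost $0$ or $1$. It is *limited* if, for some $K$, every accepted word has an accepting computation of cost at most $K$.

**Theorem 2.3.** ([Has82]) It is decidable whether a distance automaton is limited.

Finally, we put computations into a convenient standard form.

**Definition.** A *tiling system* consists of a finite set $Q$, relations $H,V\subseteq Q\times Q$, and sets $I,J,F\subseteq Q$. A word $z=z_1\cdots z_N$ is *well formed* if $z_1\in I$, $z_N\in F$, and $(z_i,z_{i+1})\in H$ for all $i<N$.

We require that each well formed word has exactly one position in each of $I$, $J$ and $F$, and that its position in $J$ is $W+1$ for some $W\ge1$. The word is *valid* if, in addition, $(z_i,z_{i+W})\in V$ for $1\le i\le N-W$.

**Lemma 2.4.** From an index $e$, one can compute a tiling system that has finitely many valid words iff $e\in\mathrm{FIN}$.

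**Proof.** Construct a deterministic linear bounded automaton that accepts exactly the encodings of the halting computations of machine $e$. Its language is finite iff $e\in\mathrm{FIN}$. We may assume that its initial state is not halting.

Write a configuration as the tape contents, with the state attached to the scanned symbol, followed by $\#$. Consider the concatenations $C_0C_1\cdots C_k$ of configurations, $k\ge1$, in which $C_0$ is initial and $C_k$ is accepting. They form a regular language. Annotate each symbol with its two neighbours and the current state of a deterministic automaton for this language. Add a flag saying whether the symbol precedes, is, or follows the first symbol of $C_1$. The annotated words are the well formed words for suitable $Q,H,I,J,F$, with $W=|C_0|$.

Let $(a,a')\in V$ if the symbol of $a'$ is the one that replaces the symbol of $a$ after one move, given the neighbours recorded in $a$. Here $\#$, and only $\#$, is replaced by $\#$, and no pair is allowed if $a$ carries a halting state. The valid words are then the annotated accepting computations, one for each accepted input. ∎

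## 3. Path Systems

In this section, we describe a device that reads two paths in a graph, and show that it can check computations even when its moves are distorted.

A *path* in a finite directed graph is a possibly empty word of edges, each of which starts where the preceding one ends. We multiply pairs of words componentwise. The *size* of $(u,v)$ is $|u|+|v|$. The pair is *two-sided* if both components are nonempty, and *one-sided* if exactly one is.

**Definition.** A *path system* consists of a finite directed graph with edge set $E$, two distinct vertices $s,t$, and a finite set of *rules*, each a one-sided or two-sided pair of paths. We require that no edge leaves $t$, no edge goes from $s$ to $t$, and no one-sided rule has a component starting at $s$.

A *run* is a pair of paths that is a product of one or more rules. A pair is *complete* if both components are paths from $s$ to $t$.

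For paths $u',u$, we write $u'\preceq u$ if both are empty, or if both are nonempty, they have the same first vertex and the same last vertex, and $u'$ is a subsequence of $u$. We compare pairs componentwise.

**Definition.** A pair of paths $(u,v)$ is a *step* if it is a one-sided run, or if it is two-sided and $(u',v')\preceq(u,v)$ for some run $(u',v')$. A *$K$-factorization* of a pair expresses it as a product of steps of size at most $K$.

Intuitively, a step is a run with extra edges inserted. In Section 4, steps will be the clause bodies that our regular language cannot rule out.

**Lemma 3.1.** Let a pair of paths $(u,v)$ be a product of one or more steps $(u_i,v_i)$. Choose runs $(u_i',v_i')\preceq(u_i,v_i)$. Then their product is a run $(u',v')\preceq(u,v)$, and $(u,v)$ is a step.

**Proof.** The replacement preserves the end vertices of every nonempty factor. This proves the first assertion, and also the second when $(u,v)$ is two-sided. If $(u,v)$ is one-sided, then all its factors are one-sided runs, and so is $(u,v)$. ∎

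Now fix a tiling system. The *block types* are $\alpha$, $\omega$, and the pairs $(a,h)$ with $a\in Q$ and $1\le h\le4$. We define a successor relation on them by

- $\alpha\to(a,1)$ for $a\in I$, and $(a,4)\to\omega$ for $a\in F$;
- $(a,h)\to(a,h+1)$ for $h<4$, and $(a,4)\to(a',1)$ for $(a,a')\in H$.

No type is its own successor. The successor sequences from $\alpha$ to $\omega$ are exactly

$$\alpha,\ (z_1,1),\dots,(z_1,4),\ \dots,\ (z_N,1),\dots,(z_N,4),\ \omega$$

with $z$ well formed. A *weighted word over $z$* is this sequence with a nonnegative integer weight on each member. We call the members *blocks*. In a weighted word $x$, the weight of the $h$-th block of $z_i$ is $x_{i,h}$, and the weight of $\alpha$ is $x_\alpha$.

**Definition.** Let $x,y$ be weighted words over $z,z'$, respectively. The pair $(x,y)$ has a *defect* if one of the following holds for some indices.

(D1) $x_{i,h}\le y_{j,h}$ and $z_i\in I$, with $z'_j\in I$ if $h\le2$ and $z'_j\in J$ if $h\ge3$.

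(D2) $x_{i,h}\ge y_{j,h}$ and $x_{i+1,h}\le y_{j+1,h}$.

(D3) $x_{i,1}\ge y_{j,1}$, $x_{i,2}\ge y_{j,2}$, and $z_i\ne z'_j$.

(D4) $x_{i,3}\ge y_{j,3}$, $x_{i,4}\ge y_{j,4}$, and $(z_i,z'_j)\notin V$.

**Lemma 3.2.**

(1) If $(x,y)$ has no defect, then $z=z'$ and $z$ is valid.

(2) For every valid $z$ and $B\ge2$, there is a pair $(x,y)$ of weighted words over $z$ with no defect such that, for all $i,j,h$, both $x_{i,h}$ and $y_{j,h}$ are at least $B$, and one of them is at least $B$ times the other.

**Proof.** (1) Since (D1) and (D2) fail, induction gives $x_{i,h}>y_{i,h}$ for $h=1,2$ at every common position $i$. Since (D3) fails, $z_i=z'_i$ at these positions. A letter of $F$ occurs only at the end, so $z=z'$. In the same way, $x_{i,h}>y_{i+W,h}$ for $h=3,4$ and $i\le N-W$. Since (D4) fails, $z$ is valid.

(2) Put $\delta_1=\delta_2=0$ and $\delta_3=\delta_4=W$, and define

$$x_{i,h}=B^{\,4N+1+2(-1)^h(i+\delta_h)},\qquad y_{j,h}=B^{\,4N+2(-1)^hj}.$$

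The exponents are positive and have different parities, which gives the required bounds. Moreover,

$$x_{i,h}\ge y_{j,h}\iff x_{i,h}>y_{j,h}\iff(-1)^h(i+\delta_h-j)\ge0 .$$

This condition holds for $i=1$ and $j=1+\delta_h$, and it is unchanged when $i$ and $j$ both increase by one. So (D1) and (D2) fail. The inequalities in (D3) force $j=i$, and those in (D4) force $j=i+W$. So (D3) and (D4) fail as well. ∎

A *test* is a sequence $(b_1,\rho_1,c_1),\dots,(b_k,\rho_k,c_k)$, where $b_1\to\dots\to b_k$, $c_1\to\dots\to c_k$, and each $\rho_j$ is $\ge$ or $\le$. We require $b_j$ and $c_j$ to be types in $Q\times\{1,2,3,4\}$ with the same second component. A pair $(x,y)$ *matches* the test if $x$ has consecutive blocks of types $b_1,\dots,b_k$, and $y$ has consecutive blocks of types $c_1,\dots,c_k$, whose corresponding weights satisfy $\rho_1,\dots,\rho_k$.

Each defect concerns the blocks of one or two consecutive letters on each side. List the possible letters, and fill in every unmentioned comparison in both ways. We obtain a finite set $\Pi$ of tests such that a pair has a defect iff it matches a test in $\Pi$.

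We now construct a path system. Its *modes* are the integers $1,\dots,\mu$. Besides $1$ and $\mu$, there is one counting mode $\kappa$, and one mode for each position of each test in $\Pi$. The vertices are $s$, $t$, and the pairs $(b,m)$ of a block type and a mode. The edges are

- $(b,m)\to(b,m+1)$ for $m<\mu$;
- a *back edge* $(b,\mu)\to(b,1)$ for each $b$;
- a *link* $(b,\mu)\to(b',1)$ whenever $b\to b'$;
- $e_s$ from $s$ to $(\alpha,1)$, and $e_t$ from $(\omega,\mu)$ to $t$.

We identify the paths from $s$ to $t$ with the weighted words, taking the number of back edges in a block as its weight. Let $\gamma(b,m)$ be the cycle of length $\mu$ at $(b,m)$. Let $[b,m;b',m']$ be the shortest path from $(b,m)$ to $(b',m')$. We use this notation only when $b\to b'$, or when $b=b'$ and $m<m'$. The rules are as follows.

(R0) $(e_s,e_s)$ and $(e_t,e_t)$.

(R1) $(u,\varepsilon)$ and $(\varepsilon,u)$, where $m\in\{1,\mu\}$ and $u$ is either $\gamma(b,m)$, or $[b,m;b',m]$ with $b\to b'$.

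(R2) For each test in $\Pi$, let $m_1,\dots,m_k$ be its modes, and put $m_0=1$ and $m_{k+1}=\mu$. For all predecessors $b_0,c_0$ of $b_1,c_1$ and all successors $b_{k+1},c_{k+1}$ of $b_k,c_k$, take the *crossing rules*

$$\big([b_j,m_j;b_{j+1},m_{j+1}],\ [c_j,m_j;c_{j+1},m_{j+1}]\big)\qquad(0\le j\le k).$$

For $1\le j\le k$, take two *loop rules*. The first is $(\gamma(b_j,m_j),\gamma(c_j,m_j))$. The second is $(\gamma(b_j,m_j),\varepsilon)$ if $\rho_j$ is $\ge$, and $(\varepsilon,\gamma(c_j,m_j))$ otherwise.

(R3) The entry rule $([\alpha,1;\alpha,\kappa],[\alpha,1;\alpha,\kappa])$, the rules $(\varepsilon,\gamma(c,\kappa))$ for all $c$, the rules $(\gamma(\alpha,\kappa),[c,\kappa;c',\kappa])$ for $c\to c'$, and the exit rule $([\alpha,\kappa;\alpha,\mu],[\omega,\kappa;\omega,\mu])$.

(R4) $(e_s[\alpha,1;b,\mu],\ e_s[\alpha,1;\alpha,\mu])$ for $\alpha\to b$.

The rules (R1) skip blocks, and (R2) detects defects. The rules (R3) apply when $x_\alpha$ is at least the number of links of $y$. A small step above (R4) applies when $x_\alpha$ is small.

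**Theorem 3.3.** For this path system, the following hold.

(1) If there are finitely many valid words, then for some $K$ every complete pair has a $K$-factorization.

(2) If there are infinitely many valid words, then for every $K\ge1$ some complete pair of size greater than $K$ has no $K$-factorization.

**Proof.** (1) Let $\Lambda$ bound the number of links in weighted words over valid words. Take a complete pair $(x,y)$. Note that all the cycles of a block can be traversed at any one chosen mode.

If $(x,y)$ has a defect, it is a run. After $(e_s,e_s)$, use (R1) in mode $1$ through the blocks preceding the matched blocks. Use (R2) on the matched blocks, and finish with (R1) in mode $\mu$ and $(e_t,e_t)$.

Otherwise $y$ has at most $\Lambda$ links, by Lemma 3.2. If $x_\alpha\ge\Lambda$, the pair is again a run. Consume the surplus cycles of the first block of $x$ in mode $1$, traverse $y$ by (R3), and finish in mode $\mu$.

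If $x_\alpha<\Lambda$, the pair begins with

$$\big(e_s\,\gamma(\alpha,1)^{x_\alpha}[\alpha,1;b,\mu],\ e_s[\alpha,1;\alpha,\mu]\big)$$

for some $b$. This is a step by (R4), and the remainder is a run in mode $\mu$.

Every rule is a step, so in all cases the sizes of the factors are bounded independently of $(x,y)$.

(2) Choose a valid word of length $N>K$. Take $(x,y)$ from Lemma 3.2(2) with $B=4K$, and give the blocks $\alpha$ and $\omega$ weight $K$. The size of $(x,y)$ exceeds $K$. Suppose it has a $K$-factorization into steps $(u_i,v_i)$. Choose runs $(u_i',v_i')\preceq(u_i,v_i)$ and fix their decompositions into rules. By Lemma 3.1, their product $(x',y')$ is a complete run.

Each $u_i$ contains at most one link, because a block between two links has weight greater than $K$. If $u_i$ contains a link, then every path between its end vertices contains a link, so $u_i'$ retains it. The same holds for $v_i$. Thus $x'$ and $y'$ retain all the links of $x$ and $y$.

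The first rule of $(x',y')$ is $(e_s,e_s)$ or belongs to (R4). After each rule but the last, both components end in the same mode, since one-sided rules do not change the mode. There are therefore three ways to reach mode $\mu$.

*The run uses (R4).* Then $u_1$ contains $e_s$ and a link, and hence the whole block $\alpha$. This contradicts $|u_1|\le K$.

*The run passes through mode $\kappa$.* In this mode its second component goes from $\alpha$ to $\omega$ and crosses all $4N+1$ links. So $x'$ has at least $4N+1$ back edges of $\alpha$. But $x$ has only $K$.

*The run passes through the modes of a test.* Its crossing rules delimit consecutive blocks of types $b_1,\dots,b_k$ in $x$ and $c_1,\dots,c_k$ in $y$. Fix $j$, and let $\xi$ and $\eta$ be the weights of the two $j$-th blocks. By symmetry, assume that $\rho_j$ is $\ge$.

Let the rules entering and leaving mode $m_j$ belong to the factors with indices $i$ and $i'$. We have $i<i'$, since $u_i$ contains at most one link. For $i<g<i'$, the run $(u_g',v_g')$ consists of loop rules of mode $m_j$. Hence $u_g$ contains a back edge of the block under consideration, and $\xi\ge i'-i-1$. The block of $y$ lies within $v_i\cdots v_{i'}$, so

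$$\eta\le K(i'-i+1)\le K(\xi+2)\le3K\xi<B\xi .$$

One of $\xi,\eta$ is at least $B$ times the other, so $\xi\ge\eta$. Since $j$ was arbitrary, $(x,y)$ matches the test. This contradicts the absence of defects. ∎

## 4. Main result

In this section, we construct a regular language from a path system and an integer $n\ge1$. We first describe the two-sided steps by finitely many patterns. This is an effective instance of the finite basis property of subsequences [Hig52].

A *sketch* of a nonempty word is a subsequence that includes its first and last positions.

**Lemma 4.1.** One can compute a finite set $\mathcal F$ of pairs of nonempty words over $E$ with the following property. A two-sided pair of paths $(u,v)$ is a step iff some $(f,g)\in\mathcal F$ consists of a sketch of $u$ and a sketch of $v$.

**Proof.** Let the graph have $d$ vertices. For a two-sided step $(u,v)$, choose a run $(u',v')\preceq(u,v)$ with as few rules as possible. After each rule, record for each component its last vertex, or the fact that it is still empty. If a record repeats, we can delete the rules between its two occurrences. So the run has at most $(d+1)^2$ rules.

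For each two-sided run $(u',v')$ of at most $(d+1)^2$ rules, put into $\mathcal F$ all pairs $(f,g)$ as follows. The word $f$ has length at most $|u'|+2$ and contains $u'$ as a subsequence. Its first edge leaves the first vertex of $u'$, and its last edge enters the last vertex of $u'$. The word $g$ is related to $v'$ in the same way.

If such $f,g$ are sketches of $u,v$, then $(u',v')\preceq(u,v)$. Conversely, if $(u',v')\preceq(u,v)$, we obtain such sketches by adding the first and last positions to the embeddings. ∎

The alphabet $\Gamma$ consists of

- the edges $e\in E$ and a barred copy $\bar e$ of each;
- the letters $\ell$, $r$, $\diamond$, $\bullet$ and $d_2,\dots,d_n$;
- opening brackets $\langle_j$ and closing brackets $\rangle_j$ for $0\le j\le2n+1$.

For $v=e_1\cdots e_k$, put $\bar v=\bar e_k\cdots\bar e_1$. A word is *framed* if it begins with an opening bracket and ends with a closing bracket.

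**Definition.** The language $L$ is the union of the following sets.

(L1) All words that are not framed.

(L2) $\Gamma^*ee'\Gamma^*$ and $\Gamma^*\bar e'\bar e\,\Gamma^*$ for all $e,e'\in E$ such that $ee'$ is not a path. Also $\Gamma^*e\,\Gamma^*\ell e'\Gamma^*$ and $\Gamma^*\bar e\,r\,\Gamma^*\bar e'\Gamma^*$ for all $e,e'\in E$.

(L3) For each $j$ and each $(f_1\cdots f_a,\ g_1\cdots g_b)\in\mathcal F$, the set

$$\langle_j\,(\varepsilon\cup\Gamma^*\ell)\,f_1\Gamma^*f_2\cdots\Gamma^*f_a\,(\varepsilon\cup\ell\Gamma^*)\ \diamond\ (\varepsilon\cup\Gamma^*r)\,\bar g_b\Gamma^*\cdots\bar g_2\Gamma^*\bar g_1\,(\varepsilon\cup r\Gamma^*)\,\rangle_j ,$$

except when $j=0$ and both $f_a$ and $g_b$ enter $t$.

(L4) $\langle_j\,\ell^*u\,\ell^*\diamond r^*\bar v\,r^*\rangle_j$, where $j\ge1$ and $(u,v)$ is $(\varepsilon,\varepsilon)$ or a one-sided run.

(L5) $\langle_0\,x\,\ell^*\diamond r^*\bar y\,\rangle_0$, where $(x,y)$ is complete.

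(L6) $\langle_j\,d_i^+\rangle_j$, where $j\ge1$ and $2\le i\le n$.

In (L4) at most one of $u,v$ is nonempty, and in (L5) the paths $x,y$ vary independently. Hence $L$ is regular, and we can compute an automaton for it.

The roles of these sets are as follows. The set (L1) lets $S$ act as a wildcard, which suffices for (L2) and (L3). The set (L6) uses up $n-1$ theoretical terms. The set (L4) forces the last theoretical term into a context where only steps are allowed. That term must then generate (L5).

**Lemma 4.2.** Let $u,v$ be paths, and let $w=\langle_j\,\ell^{p}u\,\ell^{p'}\diamond r^{q'}\bar v\,r^{q}\rangle_j$.

(1) If $j\ge1$, then $w\in L$ iff $(u,v)$ is $(\varepsilon,\varepsilon)$ or a step.

(2) If $j=p=q=0$, then $w\in L$ iff $(u,v)$ is complete, or is a two-sided step whose components do not both end at $t$.

**Proof.** The word $w$ is not in (L1), (L2) or (L6). An edge of $u$ directly follows $\langle_j$ or $\ell$ iff it is the first edge of $u$. It directly precedes $\ell$ or $\diamond$ iff it is the last. The symmetric facts hold for $\bar v$. So $w$ belongs to the set displayed in (L3) for $(f,g)$ iff $f$ and $g$ are sketches of $u$ and $v$. The result follows from Lemma 4.1, (L4) and (L5). ∎

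**Lemma 4.3.** If, for some $K$, every complete pair has a $K$-factorization, then $\tau(L)\le n$. In any case, one can compute a program for $L$ with $n+1$ theoretical terms.

**Proof.** We may assume that every rule has size at most $K$. We use the theoretical terms $X,Z_2,\dots,Z_n$.

For (L1), take $S\to\varepsilon$, take $S\to\sigma SS$ for every letter $\sigma$ that is not an opening bracket, and take $S\to SS\sigma$ for every $\sigma$ that is not a closing bracket. A derivation starting with one of these productions yields an unframed word.

Every word is a product of two unframed words. Indeed, an unframed word $w$ is $w\varepsilon$, and a framed word can be cut after its maximal prefix of opening brackets. By induction on length, $S$ derives all unframed words, and $SS$ derives all words.

The sets (L2) and (L3) are finite unions of products of letters and copies of $\Gamma^*$. For each product, take the production from $S$ obtained by replacing every $\Gamma^*$ with $SS$. For (L6), take $S\to\langle_jZ_i\rangle_j$ for $j\ge 1$, and $Z_i\to d_i\mid d_iZ_i$.

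For (L4) and (L5), take

$$
\begin{aligned}
X&\to\diamond\mid\ell X\mid Xr,\\
X&\to uX\bar v &&\text{for each step }(u,v)\text{ of size at most }K,\\
S&\to\langle_jX\rangle_j&&\text{for }j\ge1,\\
S&\to\langle_0\,uX\bar v\,\rangle_0&&\text{for each two-sided step of size at most }K\text{ starting at }(s,s).
\end{aligned}
$$

These derive all of (L4), since rules are steps. They also derive all of (L5), since the first step of a complete pair is two-sided by our assumption on $s$.

Conversely, consider a word whose derivation starts with one of the last two kinds of productions. If it is not in (L2), then it has the form in Lemma 4.2, where $u,v$ are paths and $(u,v)$ is a possibly empty product of steps. If $j=0$, then $p=q=0$ and both paths start at $s$. Lemmas 3.1 and 4.2 show that the word is in $L$. This proves the first assertion.

For the second, let $K$ be the largest size of a rule. Replace the last kind of production by

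$$S\to\langle_0\,eY\bar e'\rangle_0\quad(e,e'\text{ leave }s),\qquad Y\to eY\mid Y\bar e\quad(e\in E),\qquad Y\to eX\bar e'\quad(e,e'\text{ enter }t).$$

These derive all of (L5). Since no edge leaves $t$, they derive only words of (L2) and (L5). ∎

The next lemma is the converse. It applies to every chain program for $L$, with no assumption on the form of its productions.

**Lemma 4.4.** Suppose that $L$ is defined by a chain program with at most $n$ theoretical terms and body-length at most $K$, where $K\ge1$. Then every complete pair $(x,y)$ of size greater than $K$ has a $K$-factorization.

**Proof.** Fix a derivation tree for each of the words

$$w_0=\langle_0\,x\diamond\bar y\,\rangle_0,\qquad w_{1,j}=\langle_j\,\ell^{K+1}\diamond r^{K+1}\rangle_j,\qquad w_{i,j}=\langle_j\,d_i^{K+1}\rangle_j,$$

where $2\le i\le n$ and $1\le j\le2n+1$. Call a nonterminal node *proper* if its yield is neither empty nor the whole word.

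*(a) Among any $K+1$ consecutive letters, some two neighbours are separated by an end of the yield of a proper node.*

Otherwise, every nonterminal node above one of these letters is above all of them. They then have the same parent, which contradicts the bound $K$.

*(b) No proper node is labelled $S$.*

The yield of a proper node misses the first or the last letter of the word. Adding $\bullet$ to the yield on that side gives an unframed word, which $S$ derives. So a proper node labelled $S$ would put into $L$ one of the displayed words with $\bullet$ inserted between two letters.

Such a word is not in (L1), (L2), (L4), (L5) or (L6). To be in (L3) it must contain edges, and so come from $w_0$. It then has no $\ell$ or $r$, so $f_a$ and $\bar g_b$ must be adjacent to $\diamond$. Both edges therefore enter $t$, and this case is excluded for $j=0$.

*(c) For each $i\ge1$, there is a $j$ such that no proper node in the tree of $w_{i,j}$ has a bracket in its yield.*

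Suppose that the trees for $j\ne j'$ have proper nodes with the same label, each containing the opening bracket. Substituting one subtree for the other gives a word without edges that begins with $\langle_{j'}$ and ends with $\rangle_j$. This word is not in $L$.

By (b), at most $n$ values of $j$ therefore have a proper node containing the opening bracket. The same holds for the closing bracket. One of the $2n+1$ values remains. Denote its tree by $T_i$, and denote the tree of $w_0$ by $T_0$.

*(d) All proper nodes of $T_0$ and $T_1$ have the same label.*

Let $i\ge2$. By (a), $T_i$ has a proper node whose yield lies in $d_i^+$ and omits at least one $d_i$. Call its label $Z_i$. Suppose that $Z_i$ also labels a proper node with yield $U$ in some $T_{i'}$, $i'\ne i$. Then

$$\langle_j\,d_i^{p}\,U\,d_i^{q}\,\rangle_j\in L\qquad\text{for some }j\ge1\text{ and }p+q\ge1.$$

The word $U$ is nonempty and contains no $d_i$. So the displayed word is not in (L1), (L2), (L4), (L5) or (L6). To be in (L3), it must contain edges, so $U$ comes from $w_0$ and has no $\ell$ or $r$. Its second letter must then be an edge, and its last letter but one must be a barred edge. This contradicts $p+q\ge1$.

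Thus $Z_2,\dots,Z_n$ are distinct, and they label no proper node of $T_0$ or $T_1$. Only one theoretical term remains. Call it $X$.

*(e) For some $j\ge1$ and $p,q,p',q'\ge0$,*

$$S\Rightarrow^*\langle_j\,\ell^pX\,r^q\rangle_j,\qquad X\Rightarrow^*\ell^{p'}\diamond r^{q'}.\tag{4.1}$$

By (a), $T_1$ has a proper node $\nu$ with an end strictly inside $\ell^{K+1}$, and a proper node $\nu'$ with an end strictly inside $r^{K+1}$. Neither contains a bracket. Suppose the yield of $\nu$ lies in $\ell^+$. Substituting it at $\nu'$ gives a framed word without edges that contains $\ell$, and in which $\diamond$ is absent or precedes an $\ell$. Such a word is not in $L$. Hence the yield of $\nu$ contains $\diamond$, which gives (4.1).

*(f) The yield $U$ of each proper node of $T_0$ contains $\diamond$ and no bracket.*

By (4.1), the word $\langle_j\,\ell^pU\,r^q\rangle_j$ is in $L$. It is not in (L1), (L2), (L5) or (L6). So it is in (L3) or (L4), and $U$ contains $\diamond$.

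If $U$ began with $\langle_0$, the word would not be in (L4). Nor would it be in (L3), since no edge would directly follow the initial bracket or an $\ell$. Symmetrically, $U$ does not end with $\rangle_0$.

We can now factorize $(x,y)$. By (f), all proper nodes of $T_0$ lie on the branch leading to $\diamond$. Let them be $\nu_1,\dots,\nu_k$ from the top, and let $\nu_0$ be the parent of $\nu_1$. We have $k\ge1$ by (a). Each child of a node $\nu_i$ that is off this branch is a letter or has empty yield. Hence

$$(x,y)=(u_0,v_0)\cdots(u_k,v_k),$$

where every factor has size at most $K$, and

$$S\Rightarrow^*\langle_0\,u_0X\bar v_0\rangle_0,\qquad X\Rightarrow^*u_iX\bar v_i\quad(0<i<k),\qquad X\Rightarrow^*u_k\diamond\bar v_k .$$

Combine these derivations with (4.1). For $0<i<k$, we get

$$\langle_j\,\ell^pu_i\,\ell^{p'}\diamond r^{q'}\bar v_i\,r^q\rangle_j\in L.$$

For $i=k$, we get the same with $p',q'$ replaced by $0$. By Lemma 4.2(1), each $(u_i,v_i)$ with $i\ge1$ is $(\varepsilon,\varepsilon)$ or a step.

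We also get $\langle_0\,u_0\ell^{p'}\diamond r^{q'}\bar v_0\rangle_0\in L$. By Lemma 4.2(2), $(u_0,v_0)$ is a step or is complete. If it were complete, it would equal $(x,y)$, because no edge leaves $t$. This is impossible, since $(x,y)$ has size greater than $K$. Dropping the empty factors leaves a $K$-factorization. ∎

We now obtain the main result.

**Theorem 4.5.** For every fixed $n\ge1$, the following problem is $\Sigma^0_2$-complete: given a deterministic finite automaton for a language $M\subseteq\{0,1\}^*$, decide whether $\tau(M)\le n$. Equivalently, for every fixed $m\ge2$, it is $\Sigma^0_2$-complete whether $M$ is generated by a context-free grammar with at most $m$ nonterminals.

**Proof.** The condition says that some grammar with at most $n+1$ nonterminals agrees with the automaton on every word. Hence it is in $\Sigma^0_2$.

Given an index $e$, construct in turn the tiling system of Lemma 2.4, the path system of Section 3, and the language $L$. If $e\in\mathrm{FIN}$, then $\tau(L)\le n$ by Theorem 3.3(1) and Lemma 4.3. If $e\notin\mathrm{FIN}$, then $\tau(L)>n$ by Theorem 3.3(2) and Lemma 4.4. By Lemma 2.1, we may take $M=\varphi(L)$. ∎

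The remaining case $n=0$ is a direct application of Hashiguchi's theorem.

**Theorem 4.6.** It is decidable whether $\tau(M)=0$ for a regular language $M$ given by a finite automaton.

**Proof.** Call a word $\beta$ over the letters and $S$ *sound* if every substitution of words of $M$ for its occurrences of $S$ gives a word of $M$. The sound words form an effectively regular set. To recognize them, apply the subset construction to a deterministic automaton for $M$, let $S$ lead to all states reachable by a word of $M$, and accept if every state reached is final.

For nonempty $w\in M$, let its *cost* be the least length of a sound $\beta\ne S$ from which $w$ is obtained by substituting nonempty words of $M$. The choice $\beta=w$ is always available. We claim that $\tau(M)=0$ iff the costs are bounded.

If they are bounded by $K$, take $S\to\beta$ for all sound $\beta$ of length at most $K$. These productions derive only words of $M$. They derive all of $M$ by induction on length, since the substituted words are shorter than $w$.

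Conversely, in a grammar for $M$ whose only nonterminal is $S$, every right-hand side is sound. In a tree for $w$, take the lowest nonterminal node with yield $w$. Delete from its right-hand side the occurrences of $S$ with empty yield. The result is sound and differs from $S$. So the cost of $w$ is at most the body-length of the grammar.

A distance automaton reading $w$ can guess $\beta$, check its soundness and the substituted words, and pay $1$ for each symbol of $\beta$. Theorem 2.3 completes the proof. ∎

Over a one-letter alphabet, every regular language has $\tau\le1$ (see [Gol21]), so $\tau$ is computable there. Thus Theorem 4.5 is optimal both in $n$ and in the size of the alphabet.

Next, we return to theoretical term generation. Since the problem is $\Sigma^0_2$-complete, allowing a machine to change its mind does not help.

**Theorem 4.7.** There is a computable sequence of finite automata, accepting languages $M_0,M_1,\dots\subseteq\{0,1\}^*$, with the following properties.

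(1) From any one nonempty positive example of $M_e$, one can compute a chain program for $M_e$ with two theoretical terms.

(2) No inference machine identifies every $M_e$ by a chain program with $\tau(M_e)$ theoretical terms, even from complete presentations.

**Proof.** Let $M_e$ be the language constructed from $e$ in Theorem 4.5 with $n=1$. Before applying Lemma 2.1, add unused letters so that the size of the alphabet strictly increases with $e$.

(1) The first code word of a nonempty example ends just before the second occurrence of $11$, or at the end of the example. Its length determines $e$. Now apply the second assertion of Lemma 4.3, and encode the productions by $\varphi$.

(2) Run such a machine on the complete presentation of $M_e$ in order of length, which is computable from $e$. The number of theoretical terms in its conjectures converges to $\tau(M_e)$. This limit is at most $1$ iff $e\in\mathrm{FIN}$, which contradicts Theorem 2.2. ∎

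Finally, we consider the role of body-length. For fixed $k$ and $n$, there are only finitely many chain programs over $\{0,1\}$ with body-length at most $k$ and $n$ theoretical terms, up to renaming. Enumerate the programs of body-length at most $k$ in order of $n$, and always conjecture the first one consistent with the data. On a complete presentation, this method converges to a correct program with the fewest theoretical terms among those of body-length at most $k$, if there is one. The following theorem shows that no computable choice of $k$ gives the true minimum.

**Theorem 4.8.** For every total computable function $f$, there is a language $M\subseteq\{0,1\}^*$, accepted by a deterministic automaton with some number $d$ of states, such that $\tau(M)\le1$, but every chain program for $M$ with at most one theoretical term has a clause of body-length greater than $f(d)$.

**Proof.** Otherwise, $\tau(M)\le1$ would hold iff one of a computable finite list of programs defines $M$. Each of these conditions is in $\Pi^0_1$, and so is their disjunction. This contradicts Theorem 4.5. ∎

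## 5. Conclusion

We determined, for every $n$, whether one can decide that a regular language has a chain program with at most $n$ theoretical terms. The problem is decidable for $n=0$ and $\Sigma^0_2$-complete for every $n\ge1$. Hence an inference machine cannot always avoid superfluous theoretical terms, even when the target itself is easy to identify.

The bound on body-length in [AS93] thus has a cost. It makes inference from positive data possible for programs with a bounded number of clauses. For chain programs, however, every computable bound sometimes forces the invention of a predicate that longer clauses would make unnecessary.

Our results concern chain programs. The proof does not cover programs that pass the same data to several subgoals or use function symbols in their learned clauses. It separates $n$ theoretical terms from $n+1$, and we leave open whether $\tau$ can be approximated within some constant factor.
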